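# The torque threshold for consensus of uncertain rotating manipulators with velocity and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much torque a group of single-link manipulators needs to reach position consensus when every velocity must stay in an interval $[v_{\min},v_{\max}]$ with $v_{\min}>0$. The known sufficient condition asks each motor to dominate gravity and damping. For uncertain time-invariant Lipschitz loads that are periodic in position and nondecreasing in velocity, we identify a sharp threshold. Below it, some group of agents from the uncertainty set cannot reach consensus, even under centralized control with exact models. Above it, a static relay law gives exponential consensus on every directed graph with a spanning tree, from every initial state at which the constraints can be met at all. On strongly connected graphs, the same torque suffices when each agent knows only its own uncertainty set and no messages are exchanged, provided that a common resolution parameter is large enough. For undamped manipulators the threshold is explicit. It is exactly half the known requirement when gravity is known only through an upper bound and the velocity interval is wide enough. It is also collective: there are $n$ manipulators of which any $n-1$ can reach consensus while all $n$ cannot.

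**Keywords:** consensus, actuator saturation, velocity constraints, robotic manipulators, uncertain dynamics.

## 1. Introduction

A consensus protocol for mechanical agents has to respect limits on speed and torque. The speed limits usually come from the task, whereas the torque limit is fixed when the motors are chosen. It is therefore useful to know the smallest motors with which consensus is possible, and whether distributed control needs larger ones than centralized control.

Consensus under simultaneous velocity and input constraints was studied in [1], [2]. Wang, Zuo and Wang [3] allowed uncertain dynamics and dispensed with neighboring velocities, and agent-dependent constraints were treated in [4]. Bounded-torque protocols for Lagrangian networks were given in [5], [6]. More recently, constrained linear agents were shown in [7] to agree, by communication, on a periodic reference generated by a given exosystem. The result closest to ours is [3, Theorem 4]. It concerns the manipulators $\dot v_i=b_iu_i-\phi_iv_i-\tau_i\sin x_i$ and, for a positive velocity interval, assumes

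$$b_{\min}u_{\max}>\tau_{\max}+\phi_{\max}v_{\max}.\tag{1}$$

This is introduced there as a controllability requirement. However, a rotating link can coast through angles at which its motor is weaker than gravity, as in pendulum swing-up [8]. The velocity constraint limits the energy available for coasting, and consensus forces different links to coast in the same way. To our knowledge, the torque that is actually required has not been determined.

This paper determines it for $v_{\min}>0$ and for the time-invariant periodic loads of Assumption 1. We define a number $u^*$ from the uncertainty set and the velocity interval, and prove the following.

1. If $u_{\max}>u^*$, a static law achieves exponential consensus on every graph with a spanning tree, from all initial states at which the agents can individually meet the constraints (Theorem 1).
2. If $u_{\max}<u^*$, then for some finite group from the uncertainty set, every motion that meets the constraints has a persistent disagreement (Theorem 2).
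3. On strongly connected graphs, $u_{\max}>u^*$ remains sufficient when no agent knows the models of the others, provided that a common resolution parameter is large enough (Theorem 3).
4. For undamped manipulators, $u^*$ is given by a pairwise condition and one integral (Theorem 4).

In contrast to the static law of [3], each agent uses its own angle, and the limiting velocity is in general periodic. The boundary case $u_{\max}=u^*$ is not decided.

*Notation:* We write $s_+=\max\{s,0\}$, $E_{\min}=v_{\min}^2/2$, $E_{\max}=v_{\max}^2/2$ and $\Delta=E_{\max}-E_{\min}$. A prime denotes differentiation with respect to position. Closed-loop solutions are absolutely continuous solutions of the differential inclusion obtained by setting $\mathrm{sgn}(0)=[-1,1]$. Our statements apply to all such solutions.

## 2. Problem formulation and preliminaries

### 2.1 Graph theory

Let $\mathcal G$ be a directed graph on $\{1,\dots,n\}$ with weights $a_{ij}\ge0$. Agent $j$ is a neighbor of agent $i$ if $a_{ij}>0$, in which case $i$ measures the position of $j$. Put $d_i=\sum_ja_{ij}$. The graph has a spanning tree if information from some node reaches all others along directed paths. It is strongly connected if every node has this property. We use the following special case of Moreau's theorem.

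**Lemma 1** [9]. *Suppose that $\mathcal G$ has a spanning tree and that the continuous functions $\alpha_{ij}$ satisfy $c_1a_{ij}\le\alpha_{ij}(t)\le c_2a_{ij}$ for constants $c_1,c_2>0$. Along every solution of $\dot\psi_i=-\sum_j\alpha_{ij}(t)(\psi_i-\psi_j)$, the differences $\psi_i-\psi_j$ tend to zero exponentially.*

### 2.2 Problem formulation

The agents are

$$\dot x_i=v_i,\qquad \dot v_i=b_iu_i-g_i(x_i,v_i),\qquad i=1,\dots,n,\tag{2}$$

with $x_i,v_i,u_i\in\mathbb R$. Given $0<v_{\min}<v_{\max}$ and $u_{\max}>0$, they must satisfy

$$v_{\min}\le v_i(t)\le v_{\max},\qquad |u_i(t)|\le u_{\max},\qquad t\ge0.\tag{3}$$

Consensus means $x_i-x_j\to0$ on the real line for all $i,j$, so whole revolutions count. We call $(b_i,g_i)$ the model of agent $i$.

**Assumption 1.** All models belong to a set $\mathcal P$ of pairs $(b,g)$ with $b_{\min}=\inf_{\mathcal P}b>0$. Each $g$ is $2\pi$-periodic in $x$ and nondecreasing in $v$. For a common $\Lambda>0$,

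$$|g(x,v)-g(\tilde x,\tilde v)|\le\Lambda(|x-\tilde x|+|v-\tilde v|),$$

and $|g(x,v)|\le\Lambda$ whenever $v_{\min}\le v\le v_{\max}$.

**Assumption 2.** The initial state of each agent is *viable*: some input keeps that agent, taken alone, within (3) forever.

Assumption 2 is necessary for any solution of the problem. The input it refers to may depend on the true model and is not known to the controller.

### 2.3 Speed profiles

A *profile* is a $2\pi$-periodic Lipschitz function $W:\mathbb R\to[E_{\min},E_{\max}]$. It prescribes the speed $\sqrt{2W(x)}$, and hence the acceleration $W'(x)$, at position $x$. Define

$$F_gW(x)=W'(x)+g\big(x,\sqrt{2W(x)}\big).$$

Every model in $\mathcal P$ can follow $W$ with input at most $u$ in magnitude precisely when

$$|F_gW|\le bu\quad\text{a.e., for every }(b,g)\in\mathcal P.\tag{4}$$

The threshold is

$$u^*(\mathcal P)=\inf\{u\ge0:\text{ some profile satisfies (4)}\}.\tag{5}$$

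Constant profiles show that it is finite. The next lemma shows that aperiodic motions cannot do better.

**Lemma 2.** *Fix $u\ge0$ and an interval $I$. The Lipschitz functions $I\to[E_{\min},E_{\max}]$ satisfying (4) have a common Lipschitz constant and are closed under pairwise maxima and pointwise limits. If such a function exists on a half-line $[x_0,\infty)$, then $u^*(\mathcal P)\le u$.*

*Proof.* Inequality (4) gives $|W'|\le b_{\min}u+\Lambda$. At almost every point, the maximum of two Lipschitz functions has the same value and derivative as one of them, so it inherits (4). Next, (4) is equivalent to

$$\Big|W(\tilde x)-W(x)+\int_x^{\tilde x}g\big(s,\sqrt{2W(s)}\big)ds\Big|\le bu(\tilde x-x)\quad\text{for all }x<\tilde x,$$

which passes to pointwise limits by dominated convergence.

Finally, let $E$ satisfy (4) on a half-line and put

$$W(x)=\limsup_{k\to\infty}E(x+2\pi k)=\lim_{K\to\infty}\lim_{L\to\infty}\max_{K\le k\le L}E(x+2\pi k).$$

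This function is periodic, and it satisfies (4) on every compact interval by the closure properties. ∎

Feedback requires a margin. For $\mu>0$, a piecewise $C^1$ profile is *$\mu$-admissible* for $\mathcal P$ if

$$E_{\min}+\mu\le W\le E_{\max}-\mu,\qquad |F_gW|\le bu_{\max}-2\mu\tag{6}$$

for all $(b,g)\in\mathcal P$, the second inequality being required away from the corners. For an integer $N\ge2$, let

$$h=2\pi/N,\qquad q=\Delta/N^2.$$

The points of $h\mathbb Z$ are *grid points*, and the numbers in $E_{\min}+q\mathbb Z$ are *levels*. A *table* is a profile that is affine between consecutive grid points and whose grid values are levels. Let $\mathcal T_N(\mathcal P)$ be the finite set of tables that are $(\Delta/N)$-admissible for $\mathcal P$, ordered pointwise. The *join* of two tables is the table that takes the larger of their values at each grid point.

**Lemma 3.** *(a) If $N\ge2\pi\Lambda/v_{\min}$, then $\mathcal T_N(\mathcal P)$ is closed under joins.*

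*(b) If $u_{\max}>u^*(\mathcal P)$, then $\mathcal T_N(\mathcal P)\ne\emptyset$ for all $N\ge N_0$. Here $N_0$ depends only on $v_{\min},v_{\max},u_{\max},b_{\min},\Lambda$ and $u_{\max}-u^*(\mathcal P)$.*

*Proof.* (a) The join satisfies the first condition in (6). Consider a point $x=(\ell+s)h$ with $\ell\in\mathbb Z$ and $0<s<1$. If a table has values $p_0,p_1$ at the adjacent grid points, then $F_gW(x)$ equals

$$G(p_0,p_1)=\frac{p_1-p_0}{h}+g\Big(x,\sqrt{2(1-s)p_0+2sp_1}\Big).$$

This is nondecreasing in $p_1$. It is nonincreasing in $p_0$ because $\Lambda/v_{\min}\le1/h$. Let a second table have values $\tilde p_0,\tilde p_1$. Up to exchanging the tables, the only case to check is $p_0\ge\tilde p_0$ and $\tilde p_1\ge p_1$. Then

$$G(p_0,p_1)\le G(p_0,\tilde p_1)\le G(\tilde p_0,\tilde p_1),$$

so the join satisfies the second condition as well.

(b) Put $\gamma=b_{\min}(u_{\max}-u^*)/2$. By (5), some profile $W_0$ satisfies $|F_gW_0|\le bu_{\max}-\gamma$ for all models, and $|W_0'|\le b_{\min}u_{\max}+\Lambda$. The function

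$$W_1=(1-2/N)W_0+(E_{\min}+E_{\max})/N$$

takes values in $[E_{\min}+\Delta/N,\,E_{\max}-\Delta/N]$, whose endpoints are levels. Round its grid values to the nearest levels and interpolate. The resulting table $W$ takes values in the same interval.

On each grid interval, $W'$ differs from the average of $W_0'$ by $O(1/N)$, since $q/h=\Delta/(2\pi N)$. Also $|W(x)-W_0(s)|=O(1/N)$ for $x,s$ in that interval. Hence $F_gW(x)$ differs from the average of $F_gW_0$ by $O(1/N)$. All implied constants depend only on $v_{\min},v_{\max},u_{\max},b_{\min},\Lambda$. Thus (6) holds with $\mu=\Delta/N$ once $N$ exceeds a constant multiple of $1/\gamma$. ∎

From now on we take $N_0\ge\max\{2,\,2\pi\Lambda/v_{\min}\}$.

## 3. Controller design and main results

### 3.1 Torque above the threshold

Suppose that the agents know $\mathcal P$ and that $u_{\max}>u^*(\mathcal P)$. By Lemma 3, there is a $\mu$-admissible profile $W$ for some $\mu>0$. With $\eta_i=\sum_ja_{ij}(x_i-x_j)$, we use the law

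$$u_i=-u_{\max}\,\mathrm{sgn}(v_i-r_i),\qquad r_i=\sqrt{2W(x_i)-2\varrho_i},\qquad \varrho_i=m\tanh\frac{k_i\eta_i}{m}.\tag{7}$$

The positive constants $m$ and $k_i$ are chosen so that

$$m\le\mu\min\{1,v_{\min}/\Lambda\},\qquad \nu_i:=\mu v_{\min}-k_id_i(v_{\max}-v_{\min})>0.\tag{8}$$

The closed-loop inclusion is upper semicontinuous, has compact convex values and grows at most linearly, so its solutions exist for all $t\ge0$.

Without (1), a motor may be unable to push the velocity inward at the ends of the interval. We therefore prove constraint satisfaction by comparison with the unknown viable motion.

**Proposition 1.** *Under Assumptions 1 and 2, the law (7) with (8) satisfies (3). Moreover, $|v_i^2/2-W(x_i)|\le m$ whenever $x_i\ge x_i(0)+\Delta/\mu$.*

*Proof.* The argument concerns a single agent, so we drop its index. It uses only $|\varrho|<m$ and the admissibility of $W$ for that agent's model.

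On the maximal time interval on which $v>0$, take $x$ as the independent variable. Then $E=v^2/2$ satisfies $E'=bu-g(x,v)$. Put $y=E-W$. Since $|\sqrt{2(W\pm m)}-\sqrt{2W}|\le m/v_{\min}$, Assumption 1 and (8) give

$$g(x,v)\le g(x,\sqrt{2W})+\mu\ \text{ if }y\le m,\qquad g(x,v)\ge g(x,\sqrt{2W})-\mu\ \text{ if }y\ge-m.$$

Together with (6), this yields, almost everywhere,

$$\begin{aligned}y\le m,\ u=u_{\max}\ &\Longrightarrow\ y'\ge\mu,\\ y\ge-m,\ u=-u_{\max}\ &\Longrightarrow\ y'\le-\mu.\end{aligned}\tag{9}$$

The sign of $v-r$ is that of $y+\varrho$. Hence $y\le-m$ forces $u=u_{\max}$, and $y\ge m$ forces $u=-u_{\max}$. Let $\tilde E(x)$ and $\tilde u(x)$ be the energy and input of a motion from the same initial state that satisfies (3).

*Lower bound.* Initially $|y|\le\Delta$. By (9), the inequality $y<-m$ can hold only on an initial interval of positions, of length at most $\Delta/\mu$. After that interval, $E\ge W-m\ge E_{\min}$. Within it $u=u_{\max}$, so wherever $E<\tilde E$ we have

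$$(E-\tilde E)'=b(u_{\max}-\tilde u)+g\big(x,\sqrt{2\tilde E}\big)-g\big(x,\sqrt{2E}\big)\ge0.$$

Since $E=\tilde E$ initially, it follows that $E\ge\tilde E\ge E_{\min}$ on that interval too.

*Upper bound.* Likewise, $y>m$ can hold only on an initial interval of length at most $\Delta/\mu$, after which $E\le W+m\le E_{\max}$. Within it $u=-u_{\max}$, so $(E-\tilde E)'\le0$ wherever $E>\tilde E$. Thus $E\le\tilde E\le E_{\max}$ there.

In particular $v\ge v_{\min}$, so the maximal time interval is $[0,\infty)$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $u_{\max}>u^*(\mathcal P)$, and let $\mathcal G$ have a spanning tree. Under (7) with (8), the constraints (3) hold, and $x_i-x_j$ and $v_i-v_j$ tend to zero exponentially for all $i,j$.*

*Proof.* Proposition 1 gives (3), and therefore $|\dot\varrho_i|\le k_id_i(v_{\max}-v_{\min})$. Let

$$e_i=(v_i^2-r_i^2)/2=y_i+\varrho_i,\qquad\text{so that}\qquad \dot e_i=v_iy_i'+\dot\varrho_i.$$

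If $e_i>0$, then $y_i>-m$ and $u_i=-u_{\max}$, so (9) gives $\dot e_i\le-\nu_i$. In the same way, $e_i<0$ gives $\dot e_i\ge\nu_i$. Since $|e_i(0)|\le\Delta$, we have $v_i=r_i$ for all $i$ and all $t\ge T=\max_i\Delta/\nu_i$.

Put $w_i=\sqrt{2W(x_i)}$ and introduce the phases

$$\psi_i=\int_0^{x_i}\frac{ds}{\sqrt{2W(s)}}-t.$$

For $t\ge T$,

$$\dot\psi_i=\frac{v_i}{w_i}-1=-\frac{2\varrho_i}{w_i(v_i+w_i)}.$$

Write $\varrho_i=\kappa_i(\eta_i)\eta_i$, where $\kappa_i$ is continuous with values in $(0,k_i]$. We also have $x_i-x_j=c_{ij}(\psi_i-\psi_j)$, where

$$c_{ij}=\Big(\int_0^1\big[2W(x_j+s(x_i-x_j))\big]^{-1/2}ds\Big)^{-1}\in[v_{\min},v_{\max}].$$

Consequently,

$$\dot\psi_i=-\sum_j\alpha_{ij}(t)(\psi_i-\psi_j),\qquad \alpha_{ij}=\frac{2\kappa_i(\eta_i)c_{ij}}{w_i(v_i+w_i)}\,a_{ij}.$$

The coefficients are continuous, bounded and nonnegative, so $\max_i\psi_i-\min_i\psi_i$ does not increase. Each $\eta_i$ is therefore bounded, and $\kappa_i(\eta_i)$ stays away from zero. By Lemma 1, the differences $\psi_i-\psi_j$, and hence $x_i-x_j$, decay exponentially. So do $v_i-v_j=r_i-r_j$, because $W$ is Lipschitz and $r_i\ge v_{\min}$. ∎

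### 3.2 Torque below the threshold

The converse places no restriction on the graph, the initial state or the way in which the inputs are generated.

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal F=\{(b_i,g_i):1\le i\le n\}$ be the set of actual models. If $u_{\max}<u^*(\mathcal F)$, then every motion of (2) satisfying (3) obeys*

$$\limsup_{t\to\infty}\max_{i,j}|x_i(t)-x_j(t)|\ \ge\ \min\big\{1,\ c\,(u^*(\mathcal F)-u_{\max})^3\big\},\tag{10}$$

*where $c>0$ depends only on the models and the constraints. Furthermore, if $u_{\max}<u^*(\mathcal P)$, then $u_{\max}<u^*(\mathcal F)$ for some finite $\mathcal F\subseteq\mathcal P$.*

*Proof.* We smooth one trajectory into a motion that all agents can almost follow. Let $A=u_{\max}\max_ib_i+\Lambda$, so that $|\dot v_i|\le A$. Suppose that the left side of (10) is less than $\varepsilon^3$ for some $\varepsilon\in(0,1]$. Let $z_i=K*x_i$, where $K(s)=(\varepsilon-|s|)_+/\varepsilon^2$. This kernel has integral one, its derivative has $L^1$ norm $2/\varepsilon$, and

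$$\ddot z_i(t)=\frac{x_i(t+\varepsilon)-2x_i(t)+x_i(t-\varepsilon)}{\varepsilon^2}.$$

Hence, for all large $t$,

$$|z_i-z_1|\le\varepsilon^3,\qquad|\dot z_i-\dot z_1|\le2\varepsilon^2,\qquad|\ddot z_i-\ddot z_1|\le4\varepsilon.$$

For $|s-t|\le\varepsilon$ we have $|x_i(s)-z_i(t)|\le2v_{\max}\varepsilon$ and $|v_i(s)-\dot z_i(t)|\le2A\varepsilon$. Therefore

$$|x_i(s)-z_1(t)|+|v_i(s)-\dot z_1(t)|\le(2v_{\max}+2A+3)\varepsilon.$$

Since $\ddot z_i=K*(b_iu_i-g_i(x_i,v_i))$, we obtain, for every $i$ and all large $t$,

$$|\ddot z_1+g_i(z_1,\dot z_1)|\le b_iu_{\max}+C\varepsilon,\qquad C=4+\Lambda(2v_{\max}+2A+3).$$

The speed $\dot z_1=K*v_1$ lies in $[v_{\min},v_{\max}]$. Thus $E(z_1(t))=\dot z_1(t)^2/2$ defines a function on a half-line, with $E'(z_1)=\ddot z_1$. Lemma 2 gives

$$u^*(\mathcal F)\le u_{\max}+C\varepsilon/b_{\min}.$$

If the left side of (10) is less than one, let $\varepsilon^3$ decrease to it. This proves (10) with $c=(b_{\min}/C)^3$.

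For the last assertion, fix $u$ with $u_{\max}<u<u^*(\mathcal P)$. For each single model, the profiles satisfying (4) form a compact set in the uniform norm, by Lemma 2 and the Arzelà–Ascoli theorem. These sets have empty intersection, so finitely many of them already do. The corresponding models form a set $\mathcal F$ with $u^*(\mathcal F)\ge u$. ∎

### 3.3 Extension to private model information

The law (7) relies on a profile chosen in advance for the whole group. Suppose now that agent $i$ knows only a set $\mathcal P_i$ containing its own model, and let $\mathcal P=\bigcup_i\mathcal P_i$. The agents share the constraint values and an integer $N$. They cannot send messages, so they must find a common profile by observing one another's positions.

Set

$$\mu=\Delta/N,\qquad m=q/5,\qquad\delta=h/(4N^2),$$

and choose $k_i$ as in (8). The condition on $m$ in (8) holds whenever $N\ge2\pi\Lambda/v_{\min}$. Agent $i$ applies (7) with its own table $W_i$, which it maintains as follows.

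1. Initially, $W_i$ is the greatest element of $\mathcal T_N(\mathcal P_i)$.
2. For each neighbor $j$ and each grid point $\ell h\ge x_j(0)+N+\delta$, agent $i$ records the time $\theta$ that $x_j$ takes to pass from $\ell h-\delta$ to $\ell h$. It rounds $\delta^2/(2\theta^2)$ to the nearest level $\hat E$.
3. It then replaces $W_i$ by the greatest $W\in\mathcal T_N(\mathcal P_i)$ such that $W\le W_i$ and $W(\ell h)\le\hat E$. If there is no such table, $W_i$ is kept.

Simultaneous readings are processed in any order. By Lemma 3(a), each nonempty set in rules 1 and 3 has a greatest element. In words, an agent never plans to pass an angle faster than it has seen a neighbor pass it.

**Theorem 3.** *Let Assumptions 1 and 2 hold for $\mathcal P=\bigcup_i\mathcal P_i$, let $u_{\max}>u^*(\mathcal P)$, and let $\mathcal G$ be strongly connected. Take $N\ge N_0$, with $N_0$ as in Lemma 3. Then the protocol above satisfies (3). Each table changes at most $N^3$ times and ends at the greatest element of $\mathcal T_N(\mathcal P)$, and $x_i-x_j$ and $v_i-v_j$ tend to zero exponentially.*

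*Proof.* By Lemma 3, the set $\mathcal T_N(\mathcal P)=\bigcap_i\mathcal T_N(\mathcal P_i)$ has a greatest element $W^\circ$. In particular, the initial tables $W_i^0$ exist and satisfy $W_i^0\ge W^\circ$. Positions are bounded on bounded time intervals, so readings cannot accumulate.

We first verify the constraints. Let $y_i=v_i^2/2-W_i(x_i)$, computed with the current table. Tables only decrease, so $y_i$ jumps only upward. The lower-bound argument of Proposition 1 therefore still applies. It gives $v_i\ge v_{\min}$ at all times, and

$$y_i\ge-m\quad\text{whenever}\quad x_i\ge x_i(0)+N.\tag{11}$$

Next, $v_i^2/2-W_i^0(x_i)\ge m$ implies $y_i\ge m$ and hence $u_i=-u_{\max}$. The upper-bound argument thus applies with the fixed table $W_i^0$ and gives $v_i\le v_{\max}$.

Now consider a reading of agent $j$ at $\ell h$. By the mean value theorem, there is a time $s$ during the passage at which

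$$\frac{\delta^2}{2\theta^2}=\frac{v_j(s)^2}{2}=W_j(x_j(s))+y_j(s),$$

where $W_j$ is the table in use at time $s$. Every table has slope at most $\Delta/h$ in magnitude, so $|W_j(x_j(s))-W_j(\ell h)|\le q/4$. Since $q/4+m<q/2$, (11) yields

$$\hat E\ge W_j(\ell h),\qquad\text{with equality if }y_j(s)\le m.\tag{12}$$

We claim that $W_i\ge W^\circ$ for all $i$ at all times. Suppose that this holds up to some update. Then $\hat E\ge W^\circ(\ell h)$ by (12), so $W^\circ$ is one of the candidates in rule 3. A new table therefore exists and is at least $W^\circ$. The claim follows by induction over the updates, and the last clause of rule 3 is never used.

Each change lowers one of the $N$ grid values by at least $q$, so each table changes at most $N^3$ times. After the last change in the network, apply Proposition 1 to each agent with its own final table. Its state is viable, because its actual motion satisfies (3). Hence eventually $|y_j|\le m$ for all $j$, and all subsequent readings are exact by (12).

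These readings recur at every grid point modulo $2\pi$ and cause no change. Thus $W_i\le W_j$ whenever $j$ is a neighbor of $i$. By strong connectivity, all final tables coincide. The common table belongs to $\mathcal T_N(\mathcal P)$ and is at least $W^\circ$, so it equals $W^\circ$. Theorem 1, applied from the time of the last change, completes the proof. ∎

When every agent knows its own model exactly, $\mathcal P=\mathcal F$. Theorems 2 and 3 then show that, on a strongly connected graph, agents that only observe their neighbors' positions have the same torque threshold as a central planner.

**Remark 1.** Several ingredients have earlier sources. The relay on a velocity error, the $\tanh$ correction and the use of (3) to bound $\dot\eta_i$ come from [3]. Treating speed as a function of position is standard in path parametrization [10], and the existence of a greatest discretized profile appears in [11, Proposition 4], for rest-to-rest motions of a manipulator whose torque dominates gravity. A common spatial speed profile for heterogeneous trucks is computed by a coordinator in [12], and a given profile is tracked through timing errors in [13]. Conveying information through motion is also a known idea [14]. What is added here is the matching converse, convergence from all viable states, and the construction of the common profile without a coordinator.

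## 4. Application to robotic manipulators

The manipulators of [3] are the agents (2) with

$$g_i(x,v)=\phi_iv+\tau_i\sin x,\qquad\phi_i,\tau_i\ge0,\tag{13}$$

where $b_i$ is the inverse inertia, and $\phi_i$ and $\tau_i$ are the damping and gravity coefficients divided by the inertia. Assumption 1 holds for the parameter box

$$b\ge b_{\min},\qquad0\le\phi\le\phi_{\max},\qquad\tau_{\min}\le\tau\le\tau_{\max}.\tag{14}$$

The information assumed in [3] corresponds to $\tau_{\min}=0$. Since $F_gW$ is affine in $(\phi,\tau)$, the box has the same threshold as its four corners with $b=b_{\min}$.

Under (1), every state in the velocity interval is viable, and every constant profile strictly between $E_{\min}$ and $E_{\max}$ is admissible for small $\mu$. Theorem 1 therefore covers every instance of [3, Theorem 4] with $v_{\min}>0$. Without damping, the threshold can be computed exactly.

**Theorem 4.** *Let $\mathcal P$ be a finite set of undamped manipulators with parameters $(b_i,\tau_i)$, and put $H_u(x)=\max_i(\tau_i\sin x-b_iu)_+$. Then $u^*(\mathcal P)$ is the least $u\ge0$ such that*

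$$|\tau_i-\tau_j|\le(b_i+b_j)u\quad\text{for all }i,j,\tag{15}$$

$$\int_0^\pi H_u(x)\,dx\le\Delta.\tag{16}$$

*Proof.* Suppose that a profile satisfies (4), that is, $|W'+\tau_i\sin x|\le b_iu$ almost everywhere for each $i$. Then $|\tau_i-\tau_j||\sin x|\le(b_i+b_j)u$ almost everywhere, which gives (15). Since $H_u$ is a nondecreasing function of $\sin x$, the part of $[0,\pi]$ where $H_u>0$ is an interval. On that interval $W'\le-H_u$, and $W$ can fall by at most $\Delta$. This gives (16).

Conversely, assume (15) and (16). Define

$$W(x)=E_{\max}-\int_0^{|x|}H_u(s)\,ds,\qquad|x|\le\pi,$$

and extend it periodically. By (16), this is a profile. On $(0,\pi)$ we have

$$F_{g_i}W=\tau_i\sin x-H_u(x)\le b_iu.$$

Where $H_u=0$, this expression is nonnegative. Elsewhere it equals $(\tau_i-\tau_j)\sin x+b_ju$ for some $j$, which is at least $-b_iu$ by (15). Since $F_{g_i}W$ is odd, (4) holds. ∎

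Condition (15) says that the motors must cover the differences between the gravity loads. Condition (16) says that the velocity interval must store enough energy to cover, at each angle, the largest torque deficit in the group.

**Corollary 1.** *For the box (14) with $\phi_{\max}=0$ and $\tau_{\max}>0$,*

$$b_{\min}u^*=\max\Big\{\frac{\tau_{\max}-\tau_{\min}}2,\ \tau_{\max}\cos\beta\Big\},\tag{17}$$

*where $\beta\in(0,\pi/2]$ solves $\sin\beta-\beta\cos\beta=\min\{1,\Delta/(2\tau_{\max})\}$. For $\tau_{\min}=0$, the threshold is exactly half of the bound in (1) if and only if $\Delta\ge(\sqrt3-\pi/3)\tau_{\max}$.*

*Proof.* Apply Theorem 4 to the corners. When $b_{\min}u=\tau_{\max}\cos\beta$, the integral in (16) equals $2\tau_{\max}(\sin\beta-\beta\cos\beta)$. This increases from $0$ to $2\tau_{\max}$ on $[0,\pi/2]$, which proves (17). The last statement corresponds to $\beta\ge\pi/3$. ∎

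Damping changes $F_gW$ by at most $\phi_{\max}v_{\max}$. Thus, for $\phi_{\max}>0$, the two sides of (17) differ by at most this amount.

Condition (1) can be checked one agent at a time. The exact condition cannot be checked on subgroups of any fixed size.

**Corollary 2.** *For every $n\ge2$, there are constraints (3) and $n$ undamped manipulators such that every subgroup of $n-1$ has threshold below $u_{\max}$, while the whole group has threshold above $u_{\max}$.*

*Proof.* Choose distinct $s_1,\dots,s_n\in(2/3,1)$, and set $\tau_i=2s_i$, $b_i=s_i^2$ and $u_{\max}=1$. At $u=1$, condition (15) is strict because $2|s_i-s_j|<2/3<s_i^2+s_j^2$. Moreover,

$$\tau_i\sin x-b_i=\sin^2x-(\sin x-s_i)^2.$$

Where $\sin x$ is close to $s_i$, this term is positive and exceeds all the others. Removing any one agent therefore strictly decreases $\int_0^\pi H_1$. Choose $\Delta$ below the integral for the whole group and above the integrals for all subgroups of $n-1$. The claim follows from Theorem 4 and continuity in $u$. ∎

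**Remark 2.** A spanning tree does not suffice in Theorem 3, whatever deterministic protocol is used. Take undamped manipulators with $b=u_{\max}=1$ and $\Delta\ge6$. Let a root with $\tau=3/2$ observe nobody, and let its follower have either $\tau=0$ or $\tau=3$. Both pairs have threshold $3/4$, and the root moves in the same way in both cases. If both possible followers could converge to it within (3), they would converge to each other. Their joint threshold is $3/2$, so this contradicts Theorem 2.

## 5. Numerical study

The following values are obtained by direct calculation. Consider the manipulators (13) with

$$b_i=1,\qquad\phi_i\in[0,0.05],\qquad\tau_i\in[9,10],\qquad8\le v_i\le11.$$

Condition (1) requires $u_{\max}>10.55$. The profile $W(x)=42+9.5\cos x$ takes values in $[32.5,51.5]$, inside $[E_{\min},E_{\max}]=[32,60.5]$. For all these models,

$$|F_gW|=\big|(\tau-9.5)\sin x+\phi\sqrt{2W}\big|\le0.5+0.05\sqrt{103}<1.01.$$

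Applying (15) to the two undamped corners gives a lower bound, so $0.5\le u^*<1.01$.

For $u_{\max}=1.5$, this profile is admissible with $\mu=0.2$. Conditions (8) hold with $\Lambda=10.55$, $m=0.15$ and $k_id_i\le0.5$. Theorem 1 then gives exponential consensus from all viable states, on any graph with a spanning tree, with about one seventh of the torque required by (1). None of these motors could hold its link horizontal.

## 6. Conclusion

For agents with time-invariant periodic loads and a positive velocity interval, the torque threshold for consensus is the least torque with which all models can follow one periodic speed profile. Every larger torque suffices for a static distributed law on graphs with a spanning tree. On strongly connected graphs, and at a sufficiently fine resolution, it also suffices when the models are private. For undamped manipulators the threshold reduces to a mismatch condition and an energy condition. The boundary case $u_{\max}=u^*$, velocity intervals that contain zero, and manipulators with several links are left open.
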